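\documentclass[12pt,fleqn,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,array}
\usepackage[english]{babel}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Core}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sat}{sat}
\newcommand{\examend}{\hfill $\diamond$}

\begin{document}

\title{Markets in which the nucleolus is two-sided population monotonic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An allocation scheme for a market is two-sided population monotonic if every entrant weakly lowers all payoffs on its own side and weakly raises all payoffs on the other side.
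We prove that the nucleolus has this property in every assignment game and in every Kelso--Crawford job market with transferable utility and gross substitutes.
More generally, it has the property in every two-sided market with transferable utility and substitutable valuations in which each cycle of the trading network contains at least two agents who are restricted to a single partner.
In these markets every core allocation can also be extended to a two-sided population monotonic scheme of core allocations.
The condition on the network is necessary for either conclusion to hold for all substitutable valuations, provided that a newcomer with one link may join the network.
The gross substitutes condition is necessary as well: for any real-valued valuation that violates it, both conclusions fail in a one-firm market with suitable reservation wages.
\end{abstract}

\section{Introduction}\label{sec:intro}

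The assignment games of \cite{ShapleyShubik1972} have a nonempty core for every population of sellers and buyers. One may therefore ask how core allocations can be selected so that they respond sensibly when the population changes.
The population monotonic allocation schemes (PMAS) of \cite{Sprumont1990} require that no player ever loses when somebody enters.
\cite{Solymosi2022} and, for matching games on general graphs, \cite{XiaoFang2022} determined when this is possible. The market must split into parts, each of which is organized around one player or one dominant pair.
\cite{Solymosi2022} also proved that in such assignment games the whole core is reached by these schemes, and that the nucleolus equals the tau-value.

The class is small because an entrant competes with the players on its own side. By a theorem of \cite{Shapley1962}, two players on the same side of an assignment game are substitutes and two players on opposite sides are complements.
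The requirement that fits such a market is thus \emph{two-sided} population monotonicity: a new buyer should weakly benefit every seller and weakly harm every other buyer, and a new seller should do the opposite.
It is classical that the seller-optimal and the buyer-optimal outcomes behave in this way \citep{KelsoCrawford1982,DemangeGale1985,Mo1988,Crawford1991}. These outcomes, however, give all the bargaining power to one side.
In this paper we ask whether the same holds for the nucleolus \citep{Schmeidler1969}, the standard impartial selection from the core.
Its general record is discouraging. A player's nucleolus payoff can fall when the worth of the grand coalition rises \citep{Megiddo1974}, and the nucleolus is not population monotonic even on convex games \citep{Sonmez1994}.

We answer the question in a model that contains one-to-one, many-to-one and many-to-many markets with transferable utility. Sellers and buyers are joined by a bipartite network of possible contracts. Some agents can sign only one contract, and the others have gross substitutes valuations over sets of contracts. The decisive property of the network is the following.
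\begin{quote}
\emph{Cycle condition.} Every cycle of the network contains at least two single-partner agents.
\end{quote}
Our main result (Theorem~\ref{theo:main}) states that under this condition the nucleolus is two-sided population monotonic, and every core allocation of every submarket belongs to a two-sided population monotonic scheme of core allocations.
This covers all assignment games, all job markets of \cite{KelsoCrawford1982} with transferable utility and gross substitutes, and all many-to-many markets with gross substitutes on acyclic networks.
Conversely, if a network violates the condition, then both conclusions fail for suitable valuations, after at most one newcomer with a single link has been added.
The assumption on valuations is also exact for job markets. A firm's valuation guarantees the monotonicity of the nucleolus for all reservation wages if and only if it satisfies the gross substitutes condition (Theorem~\ref{theo:valuations}).

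The proof has three steps. The cycle condition turns every local deviation from an optimal set of contracts into a deviation of a coalition, so that the core is described by bounds on contract prices and on differences of two prices. Next, the nucleolus is the midpoint of the range over which the prices of any group of contracts can be shifted together. Finally, we let the entrant come in gradually, by lowering a tax on its contracts. This moves only the bounds on single prices, all in the same direction, and the midpoint property forces every price to follow.

Several earlier results are related to ours.
That the nucleolus can behave monotonically in one-to-one markets was shown by \cite{AzarEtAl2010}, who established a monotonicity property for it in bargaining networks by a primal-dual argument.
When one side consists of a single agent, our schemes are the bi-monotonic allocation schemes of \cite{BranzeiTijsTimmer2001} for total big boss games. There the nucleolus gives each small player half of its marginal contribution \citep{MutoEtAl1988}, and its monotonicity can be read off from this formula.
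We are not aware of an earlier result on the response of the nucleolus to entry when several multi-partner agents compete.

Our tools also have precedents.
The midpoint property originates in the bisection property of \cite{MaschlerPelegShapley1979}, and \cite{LlerenaNunezRafels2011} characterized the nucleolus of an assignment game by a version of it for groups.
For many-to-one markets with additive values and quotas, the description of the core by price differences appears in \cite{AtayNunezSolymosi2024}, and \cite{BateniEtAl2010} relate pairwise stable and balanced outcomes to the core and the prekernel.
In many-to-many markets the core can be larger than the set of stable payoffs \citep{Sotomayor1992}. \cite{FarczadiGeorgiouKonemann2013} traced the analogous gap between balanced outcomes and the prekernel to cyclic configurations around the chosen matching, and our Lemma~\ref{lem:coalition} is in the same spirit.
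The extension of competitive allocations to monotonic schemes is an application of the lattice method of \cite{Topkis1978}.

Section~\ref{sec:prelim} sets up the model and collects the known facts that we use.
Section~\ref{sec:prices} describes the core and the nucleolus in terms of prices and studies the effect of a tax.
The two characterizations are proved in Section~\ref{sec:main}.
In Section~\ref{sec:tau} we compare the nucleolus with the tau-value, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, and $x(S)$ for $\sum_{i\in S}x_i$. The indicator vector of a set $U$ is $\one_U$. The coordinatewise minimum and maximum of two vectors are $p\wedge q$ and $p\vee q$.

A \emph{game} $(N,w)$ consists of a finite set $N$ and a function $w:2^N\to\R$ with $w(\emptyset)=0$. Its subgame on $S\subseteq N$ is written $(S,w)$.
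The \emph{satisfaction} of $S$ at $x\in\R^N$ is $\sat(S,x)=x(S)-w(S)$.
The \emph{core} $\Core(N,w)$ consists of the vectors at which all satisfactions are nonnegative and that of $N$ is zero.
All games considered below have a nonempty core. For such a game the \emph{nucleolus} is the unique core allocation at which the list of all satisfactions, sorted in nondecreasing order, is lexicographically largest \citep{Schmeidler1969}.
We denote the nucleolus of $(S,w)$ by $\eta^S$.
Player $k$ is a \emph{null player} if $w(S+k)=w(S)$ for all $S$.

We need three elementary properties of the nucleolus.

\begin{lemma}\label{lem:nucleolus}
Let $(N,w)$ have a nonempty core and let $\eta=\eta^N$.
\begin{enumerate}
\item If a coalition has positive satisfaction at some core allocation, then it has positive satisfaction at $\eta$.
\item If $k$ is a null player, then $\eta_k=0$ and the other coordinates of $\eta$ form $\eta^{N-k}$.
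\item If $d\in\mathbb{Z}^N$, $\alpha\geq 0$ and $\eta+\alpha d\in\Core(N,w)$, then $\sat(S,\eta)\geq\alpha$ for every coalition $S$ with $d(S)\neq 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If Claim 1 failed for a core allocation $x$, then fewer coalitions would have zero satisfaction at $(x+\eta)/2$ than at $\eta$, a contradiction.

For Claim 2, note that $\Core(N,w)=\Core(N-k,w)\times\{0\}$, and that on this set $S$ and $S+k$ have the same satisfaction. Listing every satisfaction twice does not change lexicographic comparisons.

For Claim 3, a coalition with $d(S)<0$ has $d(S)\leq-1$, so $\sat(S,\eta)\geq\alpha$. Let $m$ be the smallest satisfaction at $\eta$ among the coalitions with $d(S)\neq0$, and suppose that $m<\alpha$. For small $t>0$ the vector $\eta+td$ is in the core, and it gives every coalition with $d(S)\neq 0$ a satisfaction larger than $m$. The other satisfactions do not change. So $\eta+td$ is lexicographically better than $\eta$, a contradiction.
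\end{proof}

\begin{definition}\label{def:scheme}
Let the player set of $(N,w)$ be divided into two sides. A family $[x^S:\emptyset\neq S\subseteq N]$ is a \emph{two-sided PMAS} if $x^S\in\Core(S,w)$ for all $S$, and for all $i\in S$ and $k\in N\setminus S$,
\begin{enumerate}
\item $x_i^{S+k}\leq x_i^S$ if $i$ and $k$ are on the same side;
\item $x_i^{S+k}\geq x_i^S$ if $i$ and $k$ are on opposite sides.
\end{enumerate}
A core allocation $x$ of a subgame $(R,w)$ is \emph{extendable} if $x=x^R$ in some two-sided PMAS of $(N,w)$. The nucleolus is \emph{two-sided population monotonic} in $(N,w)$ if $[\eta^S:\emptyset\neq S\subseteq N]$ is a two-sided PMAS.
\end{definition}

We now describe the markets. A \emph{network} $G$ is a simple bipartite graph on $N=I\cup J$ in which every vertex is marked as a \emph{single-partner} or a \emph{multi-partner} agent. The agents in $I$ are sellers and those in $J$ are buyers. The edges are called \emph{links} and stand for possible contracts. We write $E$ for the set of links, $E_i$ for the set of links at $i$, and $\mu_i=\mu\cap E_i$ for $\mu\subseteq E$.

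A \emph{market} on $G$ gives each agent $i$ a valuation $u_i:2^{E_i}\to\R\cup\{-\infty\}$ with $u_i(\emptyset)=0$. The value $-\infty$ marks infeasible sets, and for a single-partner agent $u_i(X)=-\infty$ whenever $|X|\geq2$. Costs are negative values. The associated game is
\[
w(S)=\max\Big\{\sum_{i\in S}u_i(\mu_i):\ \mu\subseteq E,\ \mbox{both ends of every link of $\mu$ are in }S\Big\}.
\]
A set of links attaining $w(N)$ is called \emph{optimal}.

A valuation $u$ is \emph{substitutable} (or M$^\natural$-concave) if for all sets $X,Y$ and all $e\in X\setminus Y$,
\begin{align*}
u(X)+u(Y)\leq\max\Big\{&u(X-e)+u(Y+e),\\
&\max_{f\in Y\setminus X}\big[u(X-e+f)+u(Y+e-f)\big]\Big\}.
\end{align*}
A market is substitutable if all its valuations are. The valuation of a single-partner agent is always substitutable. The property is preserved by adding an additive function, and by summing valuations that depend on disjoint sets of links.

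For a real-valued $u$ and a real price vector $p$, let $D(p)$ be the family of sets maximizing $u(X)-p(X)$. The \emph{gross substitutes condition} of \cite{KelsoCrawford1982} requires that whenever $p\leq p'$ and $X\in D(p)$, some $X'\in D(p')$ contains $\{e\in X:p_e=p'_e\}$. A real-valued valuation satisfies this condition if and only if it is substitutable \citep{FujishigeYang2003}.

The assignment game with matrix $[a_{ij}]$ arises when all agents are single-partner, $u_i(\{ij\})=0$ and $u_j(\{ij\})=a_{ij}$ for $i\in I$, $j\in J$.
In a \emph{job market} the sellers are single-partner workers, the buyers are multi-partner firms with real-valued valuations, and every worker is linked to every firm. Worker $i$ values the link to firm $j$ at $-r_{ij}$, where $r_{ij}\in\R$ is a reservation wage.

A price vector $p\in\R^E$ specifies what the buyer pays the seller on each link. Put $\sigma_i=1$ for sellers and $\sigma_i=-1$ for buyers, and let
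\[
\pi_i(p)=\max_{X\subseteq E_i}\big[u_i(X)+\sigma_i\,p(X)\big].
\]
This function is finite and convex. It is nondecreasing for a seller and nonincreasing for a buyer. The following known results are all that we use from discrete convex analysis.

\begin{theorem}[see \citealp{Murota2003}]\label{theo:known}
In a substitutable market the following hold.
\begin{enumerate}
\item Let $p\in\R^E$ and let $u_i(X)$ be finite. If $u_i(X)+\sigma_ip(X)$ cannot be increased by deleting at most one link from $X$ and adding at most one link, then it equals $\pi_i(p)$.
\item Each $\pi_i$ is submodular: $\pi_i(p\wedge q)+\pi_i(p\vee q)\leq\pi_i(p)+\pi_i(q)$.
\item $w(N)=\min_{p\in\R^E}\sum_{i\in N}\pi_i(p)$, and the minimum is attained.
\end{enumerate}
\end{theorem}

Claim 1 is the local optimality criterion (Theorem 6.26 there), known in economics as the single improvement property \citep{GulStacchetti1999}. Claim 2 is part of the conjugacy between M$^\natural$-convex and L$^\natural$-convex functions (Chapter 8). Claim 3 is the existence of a competitive equilibrium. It is the intersection theorem (Theorem 8.17) applied to the two substitutable functions $\sum_{i\in I}u_i(\mu_i)$ and $\sum_{j\in J}u_j(\mu_j)$ of $\mu\subseteq E$.

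Subgames need no separate treatment. To \emph{deactivate} an agent, replace its valuation by the substitutable valuation that is $-\infty$ on all nonempty sets. The agent becomes a null player and its function $\pi_i$ becomes zero. If all agents outside $S$ are deactivated, then the core and the nucleolus of the resulting market are those of $(S,w)$, completed by zeros (Lemma~\ref{lem:nucleolus}).

\section{Prices in two-sided markets}\label{sec:prices}

All markets in this section are substitutable.

\subsection{Competitive allocations}

For $S\subseteq N$ put $L_S=\sum_{i\in S}\pi_i$, and let $P(S)$ be the set of minimizers of $L_S$ on $\R^E$. By Theorem~\ref{theo:known} and deactivation, $P(S)$ is a nonempty closed convex set and $\min L_S=w(S)$.
The vectors $(\pi_i(p))_{i\in S}$ with $p\in P(S)$ are the \emph{competitive allocations} of $S$. They belong to $\Core(S,w)$, because $L_R(p)\geq w(R)$ for every $R\subseteq S$.

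The first observation holds on every network.

\begin{proposition}\label{prop:extend}
Every competitive allocation of every nonempty coalition is extendable.
\end{proposition}
\begin{proof}
Let $p^*\in P(R)$. For each $S$ let $p^S$ be the unique point of $P(S)$ nearest to $p^*$ in the Euclidean norm, and put $x^S_i=\pi_i(p^S)$ for $i\in S$. Then $x^S\in\Core(S,w)$ and $p^R=p^*$.

Let $k\notin S$ be a buyer, and write $p=p^S$ and $q=p^{S+k}$. As $L_S$ is submodular and $\pi_k$ is nonincreasing,
\[
L_S(p\wedge q)+L_{S+k}(p\vee q)\leq L_S(p)+L_S(q)+\pi_k(q)=L_S(p)+L_{S+k}(q).
\]
Hence $p\wedge q\in P(S)$ and $p\vee q\in P(S+k)$. Moreover,
\[
\|p\wedge q-p^*\|^2+\|p\vee q-p^*\|^2=\|p-p^*\|^2+\|q-p^*\|^2 .
\]
Since $p$ and $q$ are the unique nearest points, $p\wedge q=p$, that is, $p\leq q$. So every seller in $S$ weakly gains and every buyer in $S$ weakly loses. The entry of a seller is symmetric.
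\end{proof}

\subsection{The core under the cycle condition}

A network satisfies the \emph{cycle condition} if each of its cycles contains at least two single-partner agents. Equivalently, the multi-partner agents induce a forest, and no single-partner agent has two neighbors in the same tree of this forest. The condition can therefore be tested in linear time.
It holds if all agents on one side are single-partner, because a cycle visits each side at least twice. It also holds if the network is acyclic, or if no multi-partner agent has two multi-partner neighbors.

For the rest of Section~\ref{sec:prices} we assume the cycle condition. Fix an optimal set of links $\mu$. All agents on a cycle of $\mu$ would be multi-partner, so $\mu$ is a forest.
We now attach prices only to the links of $\mu$. A vector $q\in\R^\mu$ yields the payoffs
\[
z_i(q)=u_i(\mu_i)+\sigma_i\,q(\mu_i)\qquad(i\in N).
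\]
Consider the inequalities of pairwise stability. The first family says that no agent wants to cancel a contract:
\begin{equation}\label{eq:drop}
z_i(q)\geq u_i(\mu_i-e)+\sigma_i\,q(\mu_i-e)\qquad(i\in N,\ e\in\mu_i).
\end{equation}
The second says that no seller and buyer want to sign a new contract, each cancelling at most one old contract:
\begin{equation}\label{eq:pair}
z_i(q)+z_j(q)\geq u_i(X+g)+q(X)+u_j(Y+g)-q(Y).
\end{equation}
Here $g=ij\in E\setminus\mu$ with $i\in I$ and $j\in J$, and the sets $X\subseteq\mu_i$ and $Y\subseteq\mu_j$ satisfy $|\mu_i\setminus X|\leq1$ and $|\mu_j\setminus Y|\leq1$.

We discard the inequalities whose right side is $-\infty$, and write each remaining one as $\ell(q)\geq0$, where $\ell$ is the left side minus the right side. Let $\mathcal L$ be the list of these functions and let $Q\subseteq\R^\mu$ be the set of solutions. Every $\ell\in\mathcal L$ has one of the forms
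\begin{equation}\label{eq:forms}
c+q_e-q_f,\qquad c+q_e,\qquad c-q_f,\qquad c,
\end{equation}
where $c$ is a constant, $e$ is the link cancelled by a seller, and $f$ is the link cancelled by a buyer.

An agent who cancels a contract changes the position of its former partner. For this reason the inequalities are not core constraints in general. The next lemma is where the cycle condition does its work.

\begin{lemma}\label{lem:coalition}
For every $\ell\in\mathcal L$ there are a coalition $C$ and a constant $\gamma\leq w(C)$ such that $\ell(q)=\sum_{h\in C}z_h(q)-\gamma$ for all $q\in\R^\mu$. In particular, $\sat(C,z(q))\leq\ell(q)$.
\end{lemma}
\begin{proof}
Let $\nu$ be the set of links in force after the deviation. Thus $\nu=\mu-e$ in case (\ref{eq:drop}). In case (\ref{eq:pair}) we have $\nu=\mu'+g$, where $\mu'$ is $\mu$ without the cancelled links. Let $C$ be the component of $i$ in the graph $(N,\nu)$. We claim that $C$ contains no abandoned partner.

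In case (\ref{eq:drop}) this holds because $\mu$ is a forest.
In case (\ref{eq:pair}), suppose that $i$ cancels $e=ij'$ and that $j'\in C$. Note that $j'\neq j$, since $g\notin\mu$. Take a shortest path in $\nu$ from $j'$ to the set $\{i,j\}$. It uses only links of $\mu'$. It does not end at $i$, since together with $e$ it would then form a cycle in $\mu$. So it ends at $j$ and avoids $i$, and together with $g$ and $e$ it forms a cycle of the network.
Every inner vertex of the path has two links in $\mu$. So does $j'$, namely $e$ and the first link of the path. The last link of the path belongs to $Y$, so $|Y+g|\geq2$, while $u_j(Y+g)$ is finite. Hence all agents on the cycle, except possibly $i$, are multi-partner. This contradicts the cycle condition. A link cancelled by $j$ is treated symmetrically, and the claim follows.

By the claim, $\nu_h=\mu_h$ for every $h\in C$ other than the deviating agents. For these we have $\nu_i=\mu_i-e$ in case (\ref{eq:drop}), and $\nu_i=X+g$, $\nu_j=Y+g$ in case (\ref{eq:pair}).
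Give the new link $g$, if there is one, the price zero. Every link of $\nu$ that meets $C$ has both ends in $C$, so the payments cancel, and
\[
\sum_{h\in C}z_h(q)-\ell(q)=\sum_{h\in C}\big[u_h(\nu_h)+\sigma_h\,q(\nu_h)\big]=\sum_{h\in C}u_h(\nu_h).
\]
The last sum does not depend on $q$ and is at most $w(C)$. We take it as $\gamma$.
\end{proof}

\begin{proposition}\label{prop:core}
Under the cycle condition, $z$ is an affine bijection from $Q$ onto $\Core(N,w)$, and every core allocation is competitive. In particular, $Q$ is nonempty and bounded.
\end{proposition}
\begin{proof}
Let $q\in Q$. For each $g=ij\in E\setminus\mu$, the inequalities (\ref{eq:pair}) allow us to choose a real number $p_g$ with
\[
\max_Y\big[u_j(Y+g)-q(Y)\big]-z_j(q)\ \leq\ p_g\ \leq\ z_i(q)-\max_X\big[u_i(X+g)+q(X)\big].
\]
Here $X$ and $Y$ range as in (\ref{eq:pair}), the lower bound may be $-\infty$, and the upper bound may be $+\infty$. Put $p_e=q_e$ for $e\in\mu$.
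By this choice and by (\ref{eq:drop}), at prices $p$ no agent $h$ can improve on $\mu_h$ by deleting at most one link and adding at most one link. Theorem~\ref{theo:known} gives $z_h(q)=\pi_h(p)$ for all $h$. These payoffs sum to $w(N)$, so $p\in P(N)$. Thus $z(q)$ is competitive and lies in the core.

Conversely, let $x\in\Core(N,w)$. Each component $K$ of the forest $(N,\mu)$ satisfies $x(K)\geq w(K)\geq\sum_{h\in K}u_h(\mu_h)$. Summing over the components gives $w(N)$ at both ends, so equality holds throughout. The numbers $x_h-u_h(\mu_h)$ therefore sum to zero on each tree. Determining the prices successively from the leaves, we find exactly one $q\in\R^\mu$ with $z(q)=x$. By Lemma~\ref{lem:coalition}, for each $\ell\in\mathcal L$ there is a coalition $C$ with $\ell(q)\geq\sat(C,x)\geq0$. Hence $q\in Q$.
\end{proof}

\subsection{The prices of the nucleolus}

Consider any finite list of functions of the forms (\ref{eq:forms}), and a nonempty set $U\subseteq\mu$. In the direction $\one_U$ each function has slope $-1$, $0$ or $1$. Put
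\begin{align*}
\alpha_U(q)&=\min\{\ell(q):\ell\mbox{ has slope $-1$ in direction }\one_U\},\\
\beta_U(q)&=\min\{\ell(q):\ell\mbox{ has slope $1$ in direction }\one_U\}.
\end{align*}
We call $q$ \emph{central} for the list if $\alpha_U(q)=\beta_U(q)<\infty$ for every nonempty $U\subseteq\mu$.
For the list $\mathcal L$ and $q\in Q$, the vector $q+t\one_U$ lies in $Q$ exactly when $-\beta_U(q)\leq t\leq\alpha_U(q)$. So at a central point of $Q$ the prices of any group of contracts can be raised together exactly as far as they can be lowered together.

\begin{proposition}\label{prop:central}
Under the cycle condition, the vector $q\in Q$ with $z(q)=\eta^N$ is central for $\mathcal L$.
\end{proposition}
\begin{proof}
Fix a nonempty $U\subseteq\mu$. The numbers $\alpha=\alpha_U(q)$ and $\beta=\beta_U(q)$ are finite, since $Q$ is bounded. The vector $d=z(q+\one_U)-z(q)$ is integral, and $\eta^N+\alpha d$ is in the core by Proposition~\ref{prop:core}.
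Let $\ell$ attain the minimum $\beta$, and let $C$ be its coalition from Lemma~\ref{lem:coalition}. Then $d(C)=\ell(q+\one_U)-\ell(q)=1$. Claim 3 of Lemma~\ref{lem:nucleolus} gives
\[
\alpha\leq\sat(C,\eta^N)\leq\ell(q)=\beta .
\]
The same argument for $-d$, with a function attaining $\alpha$, gives $\beta\leq\alpha$.
\end{proof}

Central points move upwards when the bounds on single prices move upwards.

\begin{lemma}\label{lem:compare}
Let $\mathcal L$ and $\mathcal L'$ be finite lists of functions of the forms (\ref{eq:forms}) that differ only in their constants. Suppose that corresponding functions satisfy
\[
\ell'=\ell\ \mbox{ for the form }c+q_e-q_f,\qquad \ell'\leq\ell\ \mbox{ for }c+q_e,\qquad \ell'\geq\ell\ \mbox{ for }c-q_f .
\]
If $q$ is central for $\mathcal L$ and $q'$ is central for $\mathcal L'$, then $q\leq q'$. In particular, a list has at most one central point.
\end{lemma}
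\begin{proof}
Suppose that $U=\{e\in\mu:q_e>q'_e\}$ is not empty. Let $\ell$ have slope $1$ in direction $\one_U$. Then either $\ell=c+q_e$ with $e\in U$, or $\ell=c+q_e-q_f$ with $e\in U$ and $f\notin U$. In both cases $\ell(q)>\ell(q')\geq\ell'(q')$.
Let $\ell$ have slope $-1$. Then either $\ell=c-q_f$ with $f\in U$, or $\ell=c+q_e-q_f$ with $f\in U$ and $e\notin U$. In both cases $\ell(q)<\ell(q')\leq\ell'(q')$.
Taking minima, and using primes for the quantities that belong to $\mathcal L'$, we get
\[
\alpha_U(q)<\alpha'_U(q')=\beta'_U(q')<\beta_U(q),
\]
although $q$ is central. For the last statement take $\mathcal L'=\mathcal L$.
\end{proof}

\subsection{A tax on one agent}

Entry can change the optimal set of links, and with it the coordinates in which the core has been described. We therefore divide it into steps along which one set of links stays optimal.
Fix an agent $k$. For $t\geq0$ replace its valuation by the substitutable valuation $u_k(X)-t|X|$, and let $\eta(t)$ be the nucleolus of the resulting market. For a worker this is a rise of all its reservation wages by $t$.

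\begin{proposition}\label{prop:tax}
Assume the cycle condition and let $i\neq k$. Then $\eta_i(t)$ is nondecreasing in $t$ if $i$ is on the side of $k$, and nonincreasing in $t$ if $i$ is on the other side.
\end{proposition}
\begin{proof}
The game does not depend on which side is called the buyers, so we may assume that $k$ is a buyer.
The total value of each feasible set of links is an affine function of $t$. Any bounded interval of tax rates can therefore be divided into finitely many closed intervals, on each of which a single set $\mu$ is optimal. It is enough to compare two rates $t>t'$ in one such interval.

Let $\mathcal L$ and $\mathcal L'$ be the lists for $\mu$ at the rates $t$ and $t'$. The same inequalities are discarded at both rates, so the lists differ only in their constants. The tax can affect only the inequalities in which $k$ deviates, and there are three cases.
\begin{itemize}
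\item In (\ref{eq:drop}), $k$ cancels a link $f$ and saves the tax once. The function is $c-t-q_f$ with $c$ independent of $t$, so $\ell'\geq\ell$.
\item In (\ref{eq:pair}), $k$ signs a new contract and cancels an old one. Its tax bill does not change, so $\ell'=\ell$.
\item In (\ref{eq:pair}), $k$ signs a new contract and cancels none. The function is $c+t+q_e$ or $c+t$ with $c$ independent of $t$, so $\ell'\leq\ell$.
\end{itemize}
Let $q$ and $q'$ be the prices of $\eta(t)$ and $\eta(t')$ on $\mu$. They are central by Proposition~\ref{prop:central}, so $q\leq q'$ by Lemma~\ref{lem:compare}. For $i\neq k$ we have
\[
\eta_i(t')-\eta_i(t)=\sigma_i\big(q'(\mu_i)-q(\mu_i)\big),
\]
which is nonnegative for sellers and nonpositive for buyers.
\end{proof}

\section{The main characterizations}\label{sec:main}

A \emph{leaf extension} of a network is obtained by adding one new agent with exactly one link.

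\begin{theorem}\label{theo:main}
Let $G$ be a network, and consider all substitutable markets on $G$ and on its leaf extensions. The following are equivalent.
\begin{enumerate}
\item Every cycle of $G$ contains at least two single-partner agents.
\item In each of these markets the nucleolus is two-sided population monotonic.
\item In each of these markets every core allocation of every subgame is competitive.
\item In each of these markets every core allocation of every subgame is extendable.
\end{enumerate}
In particular, the nucleolus is two-sided population monotonic, and all core allocations are extendable, in every assignment game and in every job market whose firms satisfy the gross substitutes condition.
\end{theorem}
\begin{proof}
A leaf lies on no cycle, so the cycle condition passes from $G$ to its leaf extensions.
\medskip

$1.\Rightarrow2.$\quad
Let $S$ be nonempty and $k\notin S$. Deactivate all agents outside $S+k$, and tax $k$ as in Proposition~\ref{prop:tax}. Then $\eta_i(0)=\eta_i^{S+k}$ for $i\in S$.
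Choose $T$ so large that at the rate $T$ every set of links containing a link of $k$ has negative total value. No coalition uses such a set, because the empty set has value zero. So at this rate $k$ is a null player, and Lemma~\ref{lem:nucleolus} gives $\eta_i(T)=\eta_i^S$ for $i\in S$. The inequalities of Definition~\ref{def:scheme} now follow from Proposition~\ref{prop:tax}.
\medskip

$1.\Rightarrow3.\Rightarrow4.$\quad
The first implication is Proposition~\ref{prop:core}, applied after deactivating the agents outside the subgame. The second is Proposition~\ref{prop:extend}.
\medskip

$2.\Rightarrow1.$ and $4.\Rightarrow1.$\quad
Suppose that $G$ has a cycle $k,i_1,\ldots,i_n$ in which $i_1,\ldots,i_n$ are multi-partner. Here $n\geq3$. Let $R$ be the set of these $n+1$ agents. Add a new agent $b$ linked to $i_1$. It is on the same side as $k$.

Declare a set of links feasible for an agent if it contains only links of the cycle or the link $bi_1$, subject to two restrictions: $k$ uses at most one link, and $i_1$ uses at most one of $bi_1$ and $i_1i_2$. Every agent values a feasible set $X$ at $|X|/2$ and all other sets at $-\infty$, so each contract is worth $1$ in total. These valuations respect the markings of $G$. They are substitutable, being sums of single-partner valuations on disjoint sets of links.

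In the subgame on $R$ we have $w(R)=n$ and $w(R-k)=n-1$. Pay $1$ to each of $i_1,\ldots,i_n$ and $0$ to $k$. This is a core allocation, since a coalition with $m\geq1$ of the agents $i_1,\ldots,i_n$ can use at most $m-1$ links among them and one link of $k$. It gives $R-k$ positive satisfaction. By Claim 1 of Lemma~\ref{lem:nucleolus} so does the nucleolus, which means that
\begin{equation}\label{eq:less}
\eta^R_k<1 .
\end{equation}
In the subgame on $R+b$ we have
\[
w(R+b)=n,\qquad w(\{k,i_1,b\})=2,\qquad w(\{k,i_2,\ldots,i_n\})=n-1 .
\]
Adding the core inequalities of the last two coalitions gives $n+x_k\geq n+1$. So $x_k\geq1$ for every $x\in\Core(R+b,w)$.
As $b$ and $k$ are on the same side, (\ref{eq:less}) shows that $\eta^R$ is not extendable. Thus statements 2 and 4 both fail.
\end{proof}

\begin{remark}\label{rem:long}
The new agent is not needed if the offending cycle has length at least six, that is, if $n\geq5$. With the same valuations,
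\[
w(R-i_3)=n-2,\qquad w(\{k,i_1,i_2\})=2,\qquad w(\{k,i_4,\ldots,i_n\})=n-3 .
\]
Hence $k$ receives at least $1$ in every core allocation of $R-i_3$. The agents $i_3$ and $k$ are on opposite sides, so by (\ref{eq:less}) the allocation $\eta^R$ is not extendable in the market on $G$ itself. The entrant $i_3$ joins the two rivals for $k$ into one trading group, and they no longer have to bid against each other.
\end{remark}

We turn to the assumption on valuations. In a job market we identify the links of a firm with the set $I$ of workers. A job market with one firm has a nonempty core in every subgame whatever the valuation is, since the firm can be given the whole worth. So the failure in the next theorem is not caused by an empty core.

\begin{theorem}\label{theo:valuations}
Let $u:2^I\to\R$ with $u(\emptyset)=0$. The following are equivalent.
\begin{enumerate}
\item $u$ satisfies the gross substitutes condition.
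\item For every vector $r\in\R^I$ of reservation wages, the nucleolus is two-sided population monotonic in the job market whose only firm has valuation $u$.
\item In each of these one-firm markets every core allocation is extendable.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 implies the other two by Theorem~\ref{theo:main}. Suppose that it fails. Then there are $p\leq p'$ and $X\in D(p)$ such that no member of $D(p')$ contains $Z=\{i\in X:p_i=p'_i\}$.

We first remove ties. Choose $\delta\in\R^I$, negative on $X$ and positive elsewhere, so small that $D(p'+\delta)\subseteq D(p')$. By avoiding finitely many hyperplanes we can also ensure that $D(r)$ has just one member for each $r$ with $r_i\in\{p_i+\delta_i,\,p'_i+\delta_i\}$ for all $i$. The set demanded at $p+\delta$ is $X$, and the set demanded at $p'+\delta$ misses some $a\in Z$.

Pass from $p+\delta$ to $p'+\delta$ by raising one coordinate at a time. The coordinate of $a$ never changes. At some step, from $r$ to $r'$ say, the wage of a worker $b\neq a$ is raised and the demanded set changes from $X_1\ni a$ to $X_2\not\ni a$. The firm's strict preference between these two sets is reversed, so $b\in X_1\setminus X_2$. Sets without $b$ cost the same at $r$ and at $r'$, so $X_2$ is the best of them at $r$ as well.

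Consider the one-firm market with reservation wages $r$. Since $X_1$ is the only optimal set, $\varepsilon=w(N)-w(N-a)$ is positive. Paying $\varepsilon$ to $a$, $w(N-a)$ to the firm and nothing to the others is a core allocation. By Claim 1 of Lemma~\ref{lem:nucleolus}, $\eta^N_a>0$.
On the other hand, $X_2$ is optimal for $N-b$ and does not contain $a$. So $w(N-b)=w(N-a-b)$, and $a$ receives zero in every core allocation of $N-b$. The workers $a$ and $b$ are on the same side, so $\eta^N$ is not extendable. Thus statements 2 and 3 both fail.
\end{proof}

\section{Comparison with the tau-value}\label{sec:tau}

For a game with a nonempty core put $M_i=w(N)-w(N-i)$ and $m_i=\max_{S\ni i}[w(S)-M(S-i)]$. The \emph{tau-value} \citep{Tijs1981} is the point $\tau=m+\kappa(M-m)$, $0\leq\kappa\leq1$, whose coordinates sum to $w(N)$.
In an assignment game it is the midpoint of the two side-optimal core allocations \citep{NunezRafels2002}, so it inherits their two-sided population monotonicity.
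The midpoint property of Section~\ref{sec:prices} explains why it sometimes agrees with the nucleolus.

\begin{corollary}\label{cor:symmetric}
If a substitutable market satisfies the cycle condition and its core is centrally symmetric, then the nucleolus is the center of symmetry. If the market is an assignment game, this point is also the tau-value.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:core}, $Q$ is centrally symmetric. Its center bisects every chord through it, so it is central. By Proposition~\ref{prop:central} and the uniqueness in Lemma~\ref{lem:compare}, it is the price vector of the nucleolus. In an assignment game the reflection in the center reverses the order of the sellers' payoffs, so it interchanges the two side-optimal allocations. The center is therefore their midpoint.
\end{proof}

The structure theorem of \cite{Solymosi2022} shows that the core of an assignment game with a PMAS in Sprumont's sense is a product of segments, possibly degenerate. The corollary thus contains the coincidence of the nucleolus and the tau-value proved there. In general the two solutions differ, and the monotonicity of the nucleolus does not follow from that of the side-optimal allocations.

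\begin{example}[An assignment game in which the two solutions differ]
Let the sellers be $1,2$ and the buyers $3,4$, with $a_{13}=6$, $a_{14}=3$, $a_{23}=5$ and $a_{24}=0$. \cite{Solymosi2022} showed that this game has no PMAS, that its tau-value is $(2,1,4,1)$, and that its nucleolus is the last row of the table. The other rows are the nucleoli of the three-player subgames, whose cores are segments.
\[
\setlength{\extrarowheight}{2pt}
\begin{array}{|c||cc|cc|}
S & \eta^S_1 & \eta^S_2 & \eta^S_3 & \eta^S_4\\
\hline\hline
\{1,2,3\} & 1/2 & 0 & 11/2 & . \\
\{1,2,4\} & 3/2 & 0 & . & 3/2 \\
\hline
\{1,3,4\} & 9/2 & . & 3/2 & 0 \\
\{2,3,4\} & . & 5/2 & 5/2 & 0 \\
\hline
\{1,2,3,4\} & 7/3 & 2/3 & 13/3 & 2/3 \\
\hline
\end{array}
\]
In passing from any of the first four rows to the last, the rival of the entrant loses and both agents on the other side gain.
\examend
\end{example}

With a single multi-partner firm the tau-value already loses the property, while the nucleolus keeps it. The next example uses the failure of the tau-value to decompose over independent markets, which \cite{Solymosi2022} observed for convex games.

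\begin{example}[A job market in which the tau-value is not monotonic]
There are three workers $1,2,3$ with zero reservation wages, and three firms $A,B,C$. Firm $A$ gains $2$ from each of the workers $1$ and $2$, additively. Firm $B$ gains $1$ if it hires at least one of these two. Firm $C$ gains $1$ from worker $3$. All three valuations are substitutable, and the market is worth $5$ with or without $B$.

Without $B$, in the order $1,2,3,A,C$, we have $M=(2,2,1,4,1)$ and $m=0$. So $\kappa=1/2$ and $\tau_3=1/2$.
With $B$, in the order $1,2,3,A,B,C$, we have $M=(2,2,1,3,0,1)$ and $m=(1,1,0,0,0,0)$. So $\kappa=3/7$ and $\tau_3=3/7$.
The entry of a firm has lowered the payoff of a worker. The tau-value has also left the core, since $\tau_3+\tau_C=6/7<1$.

The set $Q$ of core wages shrinks from $[0,2]^2\times[0,1]$ to $[1,2]^2\times[0,1]$. By Corollary~\ref{cor:symmetric}, the nucleolus wages move from $(1,1,1/2)$ to $(3/2,3/2,1/2)$.
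\examend
\end{example}

Finally, Theorem~\ref{theo:main} does not come from a general monotonicity of the nucleolus in these markets. An agent can lose when its own valuation improves.

\begin{example}[A firm that loses from a larger capacity]
One firm faces three workers with zero reservation wages. If $u(X)=\min\{|X|,2\}$, then every worker has marginal contribution zero and the firm receives $2$. If $u(X)=|X|$, then $Q=[0,1]^3$, every nucleolus wage is $1/2$, and the firm receives only $3/2$.
\examend
\end{example}

\section{Conclusion}\label{sec:conclusion}

Few assignment games admit a scheme under which nobody ever loses from entry. When the direction of the required change depends on the side of the entrant, every assignment game has a monotonic scheme through each of its core allocations, and the nucleolus generates such a scheme.
We have shown that this remains true in all substitutable markets whose cycles contain at least two single-partner agents. If a newcomer with one link is allowed, these are exactly the networks on which it is guaranteed, and exactly those on which all core allocations are guaranteed to be competitive. In job markets with arbitrary reservation wages the gross substitutes condition cannot be relaxed.

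One case is not classified here. Suppose that the set of potential agents is fixed and no leaf may be added. By Remark~\ref{rem:long}, the cycle condition is still necessary for cycles of length at least six. We have not determined which networks that violate it only on cycles of length four keep the nucleolus two-sided population monotonic for all substitutable valuations.

\end{document}
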